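# Minimax Density Estimation for Random Effects Models with Monotone Drift and Small Weighted Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe, on a fixed time interval, $n$ independent paths of $dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB_{a,b}(t)$, where $B_{a,b}$ is a weighted fractional Brownian motion and the random effect $\psi$ has an unknown density of Nikol'ski smoothness $\delta$. The drift and the noise parameters are known. The drift is $C^1$ and nonincreasing in the state, and strongly decreasing in $\psi$. Ennaji, El Maroufy and El Omari obtained a mean integrated squared risk bound with noise term $\varepsilon^{2\delta/(2\delta+3)}$. We construct an estimator, free of $\delta$, whose risk is $\mathcal O(n^{-2\delta/(2\delta+1)}+\varepsilon^{2\delta})$, and we show that the problem changes at $a+b=1$. If $a+b\ge1$, the minimax rate is $n^{-2\delta/(2\delta+1)}$ for every $\varepsilon\in(0,1]$. If $a+b<1$, the drift satisfies two further regularity conditions and $n$ is at most polynomial in $1/\varepsilon$, the minimax rate is $n^{-2\delta/(2\delta+1)}+\{\varepsilon^2/\log(e+n\varepsilon^{2\delta+1})\}^{\delta}$. For Langevin equations the restriction on $n$ is not needed. The same estimator attains these rates.

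**Keywords** Weighted fractional Brownian motion, Random effect, Small noise, Minimax rate, Deconvolution, Bandwidth selection

**AMS 2010 subject classifications** 62G07, 62C20, 60G22

## 1. Introduction

The weighted fractional Brownian motion (wfBm) $B_{a,b}$ of Bojdecki, Gorostiza and Talarczyk [1] is a self-similar Gaussian process whose increments need not be stationary. The parameter $b$ governs its memory and roughness, while $a$ lets its intensity vary with time. The case $a=0$ is the fractional Brownian motion (fBm).

Stochastic differential equations with random effects describe subjects that share one dynamics but differ through an unobserved parameter. Nonparametric estimators of the density of this parameter were studied in [2, 3] for Brownian noise, in [4, 5] for the fBm, and in [6] for a small fractional noise. The closest work is that of Ennaji, El Maroufy and El Omari [7], who consider $n$ independent copies of
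$$dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB_{a,b}(t),\qquad X(0)=0,\quad \varepsilon\in(0,1],$$
with a nonlinear monotone drift and $b>0$. They estimate each effect with squared error $\mathcal O(\varepsilon)$ and insert the estimates into a kernel estimator. For a density of smoothness $\delta$, their main risk bound [7, Theorem 2 and Corollary 2] gives the rate
$$n^{-2\delta/(2\delta+1)}+\varepsilon^{2\delta/(2\delta+3)}.\tag{1}$$
No lower bound is given there.

More is known when an independent Gaussian error is simply added to the variable of interest. A fixed error variance leads to logarithmic rates [8], while a small enough one allows the error-free rate [9, 10]. For the Wasserstein loss and a vanishing variance, Durot and Mukherjee [11] obtain bounds that match except for logarithmic factors in a transition zone. In panel models, the bias caused by estimated effects has been reduced by the jackknife [12] and, for average effects, by operator inversion [13]. These results do not cover the equation above, in which the noise feeds back through the drift and the estimation error depends on $\psi$.

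The present work improves (1) and determines the optimal rate under the conditions listed below. Put
$$r_{n,\varepsilon}=n^{-2\delta/(2\delta+1)}+\left(\frac{\varepsilon^2}{\log(e+n\varepsilon^{2\delta+1})}\right)^{\delta}.\tag{2}$$

**(a)** Under weaker assumptions than those of [7], the noise term in (1) can be replaced by $\varepsilon^{2\delta}$. This holds for every $\delta>0$, although the drift need not be continuous in $\psi$.

**(b)** If $a+b\ge1$, one path determines its random effect, and the noise term disappears. This cannot happen for the fBm with a Langevin drift.

**(c)** If $a+b<1$, the minimax rate is (2), provided that the regularity conditions $\mathbf H_3$ and $\mathbf H_4$ below hold and $n\le\varepsilon^{-q}$ for an arbitrary fixed $q$. The lower bound holds for each such drift separately, and both examples of [7] are covered. For the Langevin equation the result holds for all $n$ and $\varepsilon$.

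Our estimator applies the deconvolving kernel of Stefanski and Carroll [14] to a residual that is exactly Gaussian at the true effect. The remaining noise bias is removed by a Neumann series, an idea familiar from iterated bias correction [13, 15]. The main point is that monotonicity makes this series converge. The bandwidth is selected by a variant of the Goldenshluger–Lepski rule [16].

Section 2 gives the properties of the wfBm that we need. Section 3 contains the estimators, the upper and lower bounds, and examples. Section 4 concludes, and the proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\mathbb L^2$, $\mathbb L^1$ and supremum norms, and $\|\cdot\|_{\rm op}$ for the operator norm on $\mathbb L^2(\mathbb R)$. For $0<\nu<1$, $\|\cdot\|_\nu$ is the supremum norm plus the $\nu$-Hölder seminorm on $[0,T]$. Convolution is denoted by $\star$, the Fourier transform by $g^*(\omega)=\int e^{i\omega x}g(x)dx$, and total variation distance by $\mathrm{TV}$. The positive constants $c,C$ may change from line to line and never depend on $n$, $\varepsilon$ or the bandwidth.

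## 2. Weighted fractional Brownian motion

Throughout, $T>0$ is fixed, $a>-1$ and $|b|<1\wedge(a+1)$. The wfBm $B=B_{a,b}$ is the centered Gaussian process with
$$\mathbb E B(s)B(t)=\int_0^{s\wedge t}u^a\big((t-u)^b+(s-u)^b\big)du .$$
It is self-similar with index $\alpha=(a+b+1)/2$. For $s<t\le T$,
$$\mathbb E|B(t)-B(s)|^2=2\int_s^tu^a(t-u)^bdu\le C(t-s)^{(2\alpha)\wedge(b+1)}.$$
By the theorems of Kolmogorov and Fernique, its Hölder norms of order less than $\alpha\wedge\frac{b+1}2$ have finite moments of all orders. We fix $\nu$ with
$$\frac{b_+}{2}<\nu<\alpha\wedge\frac{b+1}2\wedge\frac12,\qquad b_+=b\vee0 .$$

**Lemma 1**
The covariance function $\varrho$ of the stationary process $\mathcal U(x)=e^{-\alpha x}B(e^x)$ is integrable, and $\varrho^*(\omega)\ge c(1+|\omega|)^{-2-b_+}$ for all $\omega\in\mathbb R$.

The next lemma is a Girsanov formula. It is needed only for the lower bounds.

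**Lemma 2**
Let $a+b<1$. There are a Brownian motion $W$ with the same completed filtration as $B$, and a bounded linear map $Q:C^\nu[0,T]\to\mathbb L^2[0,T]$, with the following property. If $g$ is adapted and $\|g\|_\nu$ is bounded by a constant, then $Qg$ has a progressively measurable version,
$$\Lambda(g)=\exp\Big(\int_0^TQg\,dW-\frac12\int_0^T(Qg)^2dt\Big)$$
has mean one, and $B-\int_0^\cdot g\,dt$ is a wfBm on $[0,T]$ under $\Lambda(g)\cdot\mathbb P$.

## 3. Main results

Let $\psi_1,\dots,\psi_n$ be i.i.d. with density $f\in\mathbb L^2(\mathbb R)$. Let $B^1,\dots,B^n$ be independent copies of $B$, independent of the $\psi_i$. We observe
$$X^i(t)=\int_0^tS(X^i(s),\psi_i)\,ds+\varepsilon B^i(t),\qquad 0\le t\le T,\quad i=1,\dots,n,\tag{3}$$
where $S$, $a$, $b$ and $\varepsilon\in(0,1]$ are known. The index $i$ is dropped for a generic subject. Given $\psi=u$, the law of $X$ is $P_u$ and the expectation is $\mathbb E_u$. The following two conditions are assumed in all the results below.

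- $\mathbf H_1$. For each $u$, the function $z\mapsto S(z,u)$ is $C^1$ and nonincreasing.
- $\mathbf H_2$. There is $M>0$ such that $S(z,u)-S(z,v)\ge M(v-u)$ for all $z$ and all $u<v$.

Condition $\mathbf H_1$ is weaker than the dissipativity condition of [7], and $\mathbf H_2$ is condition (12) there. We do not need the growth, Lipschitz and moment conditions of [7].

### 3.1. Estimation of the random effects

Let $x$ denote the solution of (3) with $\varepsilon=0$.

**Lemma 3**
For each value $u$ of the effect, (3) has a unique pathwise solution. Moreover $\|x\|_\infty\le T|S(0,u)|$ and $\|X-x\|_\infty\le2\varepsilon\|B\|_\infty$.

Put $\sigma^2=\mathbb EB(T)^2$ and $c_0=MT/\sigma$. Define the residual at a trial value $y$, and the associated estimator, by
$$Z(y)=\frac1{\varepsilon\sigma}\Big(X(T)-\int_0^TS(X(t),y)\,dt\Big),\qquad \widehat\psi=\inf\{y:Z(y)\ge0\}.$$
Then $Z(\psi)=\xi:=B(T)/\sigma$ is standard normal, and $\mathbf H_2$ gives
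$$Z(y)-Z(y')\ge c_0(y-y')/\varepsilon\qquad\text{for }y>y'.\tag{4}$$

**Theorem 1**
(i) We have $|\widehat\psi-\psi|\le\varepsilon|\xi|/c_0$. In particular $\mathbb E|\widehat\psi-\psi|^2\le\varepsilon^2/c_0^2$.

(ii) If $a+b\ge1$, then almost surely
$$S(0,\psi)=\lim_{j\to\infty}\frac1{j^2}\int_{Te^{-j^2}}^T\frac{X(t)}{t^2}\,dt ,$$
where $j$ runs through the integers. Hence $\psi$ is almost surely a measurable function of $X$.

### 3.2. Mean integrated squared risk bound

Inserting Theorem 1(i) into the argument of [7] would only give the noise term $\varepsilon^{4\delta/(2\delta+3)}$. We therefore use the whole function $Z(\cdot)$.

Fix a kernel $G$ such that $G^*$ is smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and supported in $[-1,1]$. Put $G_h=h^{-1}G(\cdot/h)$ and $f_h=G_h\star f$. For $\lambda\ge1$ define
$$K_\lambda^*(\omega)=G^*(\omega/\lambda)e^{\omega^2/2},\qquad\Phi_\lambda(z)=\int_{-\infty}^zK_\lambda(s)\,ds .$$
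The statistic $\Phi_\lambda(Z(y))$ replaces the unobserved indicator $\mathbb 1_{\{y\ge\psi\}}$. Its bias defines an integral operator:
$$E_\lambda(y,u)=\mathbb E_u\Phi_\lambda(Z(y))-\mathbb 1_{\{y\ge u\}},\qquad(\mathcal E_\lambda g)(y)=\int E_\lambda(y,u)g(u)\,du .$$
This operator is known, since it does not involve $f$. The next condition is needed only for the logarithmic gain in (2). Subsection 3.5 gives simple sufficient conditions for it.

- $\mathbf H_3$. There are $L\ge0$ and $\gamma\in(0,1]$ such that, for all $u,v$, the function $D=S(\cdot,u)-S(\cdot,v)$ satisfies $|D'|\le L(|D|^\gamma+|D|)$.

We set $\eta=1\wedge(L\varepsilon^\gamma)$ when $\mathbf H_3$ is assumed, and $\eta=1$ otherwise.

**Lemma 4**
There is $C_1$, depending only on $G,a,b,T,M$, such that
$$\|\mathcal E_\lambda\|_{\rm op}\le C_1\varepsilon\big(\lambda^{-1}+\eta e^{\lambda^2}\big)\qquad\text{for all }\lambda\ge1 .$$

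Let $\kappa=1\vee(8C_1\|G'\|_1)$ and $\lambda_h=1\vee(\kappa\varepsilon/h)$. Call $h>0$ *admissible* if $\eta\lambda_he^{\lambda_h^2}\le e$. Every $h\ge\kappa\varepsilon$ is admissible, and so is every bandwidth larger than an admissible one. Put
$$Y_h^i=(G_h)'\star\Phi_{\lambda_h}(Z^i(\cdot)),\qquad\mathcal A_hg=(G_h)'\star\mathcal E_{\lambda_h}g .$$
For admissible $h$, Lemma 4 and Young's inequality give
$$\|\mathcal A_h\|_{\rm op}\le(1+e)C_1\|G'\|_1\frac{\varepsilon}{h\lambda_h}\le\frac12 .$$
We can therefore define
$$\widehat f_h=(\mathrm{Id}+\mathcal A_h)^{-1}\Big(\frac1n\sum_{i=1}^nY_h^i\Big).\tag{5}$$

If $a+b\ge1$, the $\psi_i$ are available by Theorem 1(ii). In that case we take instead $Y_h^i=G_h(\cdot-\psi_i)$, $\mathcal A_h=0$ and $\lambda_h=1$, and we call every $h$ admissible.

**Lemma 5**
There is $C_2\ge1$, depending only on $G,a,b,T,M$, such that, with $\Gamma_h=C_2e^{2\lambda_h^2}$,
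$$\mathbb EY_h=f_h+\mathcal A_hf,\qquad\|Y_h\|\le\Gamma_hh^{-1/2}\ \text{ a.s.},\qquad\big\|\,\mathbb E|Y_h|\,\big\|\le\Gamma_h\|f\| .$$

**Theorem 2**
Under $\mathbf H_1$ and $\mathbf H_2$, for every admissible $h$,
$$\mathbb E\|\widehat f_h-f\|^2\le4\|f_h-f\|^2+\frac{4\Gamma_h^2}{nh}.$$

The term $\varepsilon/h^3$ of [7, Theorem 2] is absent. For $h\ge\kappa\varepsilon$ the factor $\Gamma_h$ is constant, so the bound has the same form as for observed effects.

### 3.3. Adaptation of the bandwidth

Let $\mathbb H$ be the set of admissible bandwidths $\kappa2^{-j}$, with $j\ge0$ an integer and $2^j\le n$. It contains $\kappa$. Define
$$V(h)=\frac{160\,\Gamma_h^4}{nh},\qquad A(h)=\max_{h'\in\mathbb H,\ h'\le h}\big(\|\widehat f_{h'}-\widehat f_h\|^2-V(h')\big)_+ .$$
Let $\widehat h$ minimize $A+V$ over $\mathbb H$, and put $\widehat f=\widehat f_{\widehat h}$.

**Theorem 3**
Under $\mathbf H_1$ and $\mathbf H_2$, there is a numerical constant $C$ such that
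$$\mathbb E\|\widehat f-f\|^2\le C\min_{h\in\mathbb H}\big(\|f_h-f\|^2+V(h)\big)+C\|f\|^2\frac{\log(2n)}n .$$

For $\delta,R>0$, let $l$ be the largest integer strictly less than $\delta$. The Nikol'ski class $\mathcal N(\delta,R)$ consists of the densities with $\|f^{(l)}(\cdot+t)-f^{(l)}\|\le R|t|^{\delta-l}$ for all $t$. The estimator $\widehat f$ does not use $\delta$, $R$ or the exponent $q$ below.

**Corollary 1**
Assume $\mathbf H_1$ and $\mathbf H_2$, and fix $\delta,R,q>0$. Then $\sup_{f\in\mathcal N(\delta,R)}\mathbb E\|\widehat f-f\|^2$ is at most

(i) $C(n^{-2\delta/(2\delta+1)}+\varepsilon^{2\delta})$, for all $n$ and $\varepsilon$;

(ii) $Cn^{-2\delta/(2\delta+1)}$, for all $n$ and $\varepsilon$, if $a+b\ge1$;

(iii) $Cr_{n,\varepsilon}$, if $\mathbf H_3$ holds and either $n\le\varepsilon^{-q}$ or $L=0$.

### 3.4. Minimax lower bound

Let
$$\mathcal R(n,\varepsilon)=\inf_{\widetilde f}\sup_{f\in\mathcal N(\delta,R)}\mathbb E\|\widetilde f-f\|^2,$$
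where the infimum is over all estimators based on the paths (3). The lower bound uses smoothness in the effect on one interval, which may be arbitrarily short.

- $\mathbf H_4$. There is a compact interval $J$ of positive length such that $\partial_u^jS$ and $\partial_z\partial_u^jS$ exist and are continuous on $\mathbb R\times J$ for all $j\ge0$.

**Theorem 4**
Assume $\mathbf H_1$ and $\mathbf H_2$, and fix $\delta,R,q>0$.

(i) For all $n$ and $\varepsilon$, $\mathcal R(n,\varepsilon)\ge cn^{-2\delta/(2\delta+1)}$.

(ii) If $a+b<1$ and $\mathbf H_4$ holds, then $\mathcal R(n,\varepsilon)\ge cr_{n,\varepsilon}$ whenever $n\le\varepsilon^{-q}$.

(iii) If $a+b<1$ and $S(z,u)=S_0(z)-Mu$, then $\mathcal R(n,\varepsilon)\ge cr_{n,\varepsilon}$ for all $n$ and $\varepsilon$.

Corollary 1 and Theorem 4 together give the minimax rates.

**Corollary 2**
Assume $\mathbf H_1$ and $\mathbf H_2$, and fix $\delta,R,q>0$. Up to constants independent of $n$ and $\varepsilon$,
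$$\mathcal R(n,\varepsilon)\asymp\begin{cases}n^{-2\delta/(2\delta+1)}&\text{if }a+b\ge1,\\ r_{n,\varepsilon}&\text{if }a+b<1,\ \mathbf H_3\text{ and }\mathbf H_4\text{ hold, and }n\le\varepsilon^{-q},\\ r_{n,\varepsilon}&\text{if }a+b<1\text{ and }S(z,u)=S_0(z)-Mu .\end{cases}$$
In each case $\widehat f$ attains the rate.

In the last two cases, the rate for observed effects is attainable exactly when $n\varepsilon^{2\delta+1}$ stays bounded. For $\delta=2$ this means $\varepsilon=\mathcal O(n^{-1/5})$, whereas (1) requires $\varepsilon=\mathcal O(n^{-7/5})$.

### 3.5. Special cases

*Additive drifts.* If $S(z,u)=S_0(z)+S_1(u)$, then $\mathbf H_3$ holds with $L=0$. The Langevin drift $-d_1(z+u)+d_2$, $d_1>0$, of [7] has the form $S_0(z)-Mu$. Corollary 2 thus gives its minimax rate for all $a,b,n,\varepsilon$.

*Shifted drifts.* Let $S(z,u)=\mathbf S(z+u)$ with $\mathbf S\in C^2$, $\mathbf S'\le-M$ and $|\mathbf S''|\le L|\mathbf S'|$. Integrating the last inequality from $z+u$ to $z+v$ gives $|D'|\le L|D|$. Hence $\mathbf H_1$–$\mathbf H_4$ hold for every polynomial $\mathbf S$ with everywhere negative derivative, including the example $\mathbf S(z)=-z-z^3$ of [7].

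*Drifts with a Hölder derivative.* Suppose that $|\partial_zS(z,u)-\partial_zS(z',u)|\le L_0|z-z'|^\mu$ for all $z,z',u$, where $\mu\in(0,1]$. For $u<v$, condition $\mathbf H_2$ gives
$$0\le D(z+t)\le D(z)+tD'(z)+2L_0|t|^{1+\mu}.$$
As in the classical Glaeser inequality, the choices $t=\pm D(z)^{1/(1+\mu)}$ yield $\mathbf H_3$ with $\gamma=\mu/(1+\mu)$. Thus $\mathbf H_3$ requires no smoothness in $u$.

## 4. Conclusion

For monotone drifts, the noise contributes at most a constant times $\varepsilon^{2\delta}$ to the risk, and it does not affect the rate when $a+b\ge1$. When $a+b<1$, the exact rate is (2) under the conditions of Corollary 2.

We have not determined the rate for non-additive drifts when $a+b<1$ and $n$ grows faster than every power of $1/\varepsilon$, although Corollary 1(i) still applies there. The exact recovery in Theorem 1(ii) uses the path arbitrarily close to time zero, so discrete observations need a separate analysis. The tuning constants are conservative, and we have not studied their numerical calibration.

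## Appendix

**Proof of Lemma 1.**
Put $\beta=(a+1-b)/2>0$ and $b_0=\int_0^1s^a(1-s)^bds$. For $x\ge0$,
$$\varrho(x)=e^{\alpha x}\,\mathbb EB(e^{-x})B(1)=b_0e^{-\alpha x}+e^{\alpha x}\int_0^{e^{-x}}s^a(1-s)^bds .$$
This is $\mathcal O(e^{-\alpha x}+e^{-\beta x})$, so $\varrho$ is integrable. Recall that $e^{-p|x|}$ has Fourier transform $2p/(p^2+\omega^2)$.

If $b\le0$, the Taylor coefficients of $(1-s)^b$ are nonnegative. The second term is then a nonnegative combination of the functions $e^{-(j+\beta)|x|}$, and $\varrho^*(\omega)\ge2\alpha b_0/(\alpha^2+\omega^2)$.

If $b>0$, differentiation and the identity $\alpha-\beta=b$ give $\varrho'(0+)=0$ and
$$\alpha^2\varrho(x)-\varrho''(x)=be^{-\beta|x|}(1-e^{-|x|})^{b-1}=b\sum_{j\ge0}d_je^{-(j+\beta)|x|}.$$
Here $d_j\ge c(1+j)^{-b}$ are the Taylor coefficients of $(1-s)^{b-1}$. Therefore
$$(\alpha^2+\omega^2)\varrho^*(\omega)=2b\sum_{j\ge0}\frac{d_j(j+\beta)}{(j+\beta)^2+\omega^2}\ge c(1+|\omega|)^{-b},$$
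where we kept the terms with $|\omega|\le j\le2|\omega|+1$. □

**Proof of Lemma 2.**
We use the canonical representation theorem [17, Chapter XII, §5]. A continuous centered stationary Gaussian process with spectral density $p$ satisfying $\int\log p(\omega)(1+\omega^2)^{-1}d\omega>-\infty$ is a one-sided moving average of a two-sided Brownian motion $\widetilde W$. Moreover, up to each time, the process and the increments of $\widetilde W$ have the same closed linear span.

By Lemma 1 this applies to $\mathcal U$. The process $W(t)=\int_{-\infty}^{\log t}e^{y/2}d\widetilde W(y)$ is a Brownian motion with the same past spans as $B$. Thus $B(t)=\int_0^tk(t,s)dW(s)$ for a deterministic kernel $k$, and the functions $k(s,\cdot)$, $s\le t$, are total in $\mathbb L^2[0,t]$.

For deterministic $g\in C^\nu[0,T]$ put
$$\widetilde g(x)=e^{(1-\alpha)x}g(e^x)\mathbb 1_{\{x\le\log T\}},\qquad F(x)=\int_{-\infty}^xe^{-\alpha(x-y)}\widetilde g(y)\,dy .$$
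Then $F(x)=e^{-\alpha x}\int_0^{e^x}g\,dt$ for $x\le\log T$. Since $\alpha<1$ and $\nu<1/2$, we have $\|\widetilde g\|\le C\|g\|_\nu$ and $\|\widetilde g(\cdot+s)-\widetilde g\|\le C\|g\|_\nu|s|^\nu$ for $|s|\le1$. As $\nu>b_+/2$, the Sobolev norm of order $b_+/2$ of $\widetilde g$ is at most $C\|g\|_\nu$. Lemma 1 now gives
$$\int\frac{|F^*|^2}{\varrho^*}\,d\omega=\int\frac{|\widetilde g^*(\omega)|^2}{(\alpha^2+\omega^2)\varrho^*(\omega)}\,d\omega\le C\|g\|_\nu^2 .$$
By Fourier inversion and the Cauchy–Schwarz inequality, all finite real linear combinations satisfy
$$\Big|\sum_jw_jF(x_j)\Big|^2\le C\|g\|_\nu^2\;\mathbb E\Big(\sum_jw_j\,\mathcal U(x_j)\Big)^2 .$$
So $B(t)\mapsto\int_0^tg\,ds$, $t\le T$, extends to a bounded linear form. The Riesz theorem yields a unique $Qg\in\mathbb L^2[0,T]$ with
$$\int_0^tk(t,s)Qg(s)\,ds=\int_0^tg(s)\,ds\quad(t\le T),\qquad\|Qg\|\le C\|g\|_\nu .$$

By totality, $\int_0^tQg$ is a limit of linear combinations, with coefficients independent of $g$, of the numbers $\int_0^sg$, $s\le t$. For adapted $g$, the process $\int_0^\cdot Qg$ is therefore adapted, and its left derivative gives a progressively measurable version of $Qg$. Novikov's condition holds, so $W^g=W-\int_0^\cdot Qg$ is a Brownian motion under $\Lambda(g)\cdot\mathbb P$. Finally $B(t)-\int_0^tg\,ds=\int_0^tk(t,s)dW^g(s)$. □

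**Proof of Lemma 3.**
The function $X-\varepsilon B$ solves an ordinary differential equation with a locally Lipschitz right-hand side. This gives local existence and uniqueness. Since $\ddot x=\partial_zS(x,u)\dot x$, the function $|\dot x|$ is nonincreasing. Hence $x$ is global and $\|x\|_\infty\le T|S(0,u)|$.

The function $\chi=X-x-\varepsilon B$ satisfies $\chi(0)=0$ and $\dot\chi=S(x+\chi+\varepsilon B,u)-S(x,u)$. By $\mathbf H_1$, $\chi\dot\chi\le0$ whenever $|\chi|\ge\varepsilon\|B\|_\infty$. Thus $|\chi|\le\varepsilon\|B\|_\infty$, which excludes explosion and proves the bound. □

**Proof of Theorem 1.**
Part (i) follows from (4) and $Z(\psi)=\xi$.

For (ii), put $k=j^2$ and substitute $t=e^y$. The expression under the limit becomes
$$\frac1k\int_{\log T-k}^{\log T}\Big(e^{-y}\int_0^{e^y}S(X(s),\psi)ds\Big)dy+\frac\varepsilon k\int_{\log T-k}^{\log T}e^{(\alpha-1)y}\,\mathcal U(y)\,dy .$$
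The inner average tends to $S(0,\psi)$ as $y\to-\infty$, so the first term has the same limit. Since $\alpha\ge1$, the second term has variance at most $T^{2\alpha-2}\|\varrho\|_1/j^2$. This is summable, so that term tends to zero almost surely. Finally $S(0,\cdot)$ is strictly decreasing. □

**Proof of Lemma 4.**
The derivatives of $K_\lambda^*$ of order at most three have $\mathbb L^1$ norms at most $C\lambda^4e^{\lambda^2/2}\le Ce^{\lambda^2}$. As $\int K_\lambda=1$, it follows that
$$|K_\lambda(z)|\le\frac{Ce^{\lambda^2}}{(1+|z|)^3},\qquad|\Phi_\lambda(z)-\mathbb 1_{\{z\ge0\}}|\le\frac{Ce^{\lambda^2}}{(1+|z|)^2}.\tag{6}$$
The convolution of $K_\lambda$ with the standard normal density is $G_{1/\lambda}$. Hence, for deterministic $t$,
$$\mathbb E\Phi_\lambda(\xi+t)=\int_{-\infty}^{\lambda t}G(s)\,ds.\tag{7}$$

Fix $\psi=u$ and $y\ne u$. Put $D=S(\cdot,u)-S(\cdot,y)$, $w=c_0|y-u|/\varepsilon$, and
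$$\theta=\frac1{\varepsilon\sigma}\int_0^TD(X(t))dt,\qquad\bar\theta=\frac1{\varepsilon\sigma}\int_0^TD(x(t))dt .$$
Then $Z(y)=\xi+\theta$ and $\bar\theta$ is deterministic. By $\mathbf H_2$, the quantities $D$, $\theta$ and $\bar\theta$ have the sign of $y-u$, and $|\theta|\wedge|\bar\theta|\ge w$.

The indicators $\mathbb 1_{\{Z(y)\ge0\}}$ and $\mathbb 1_{\{y\ge u\}}$ can differ only if $|\xi|\ge w$. Using (6) and $1+|t|\le(1+|\xi|)(1+|\xi+t|)$, we obtain
$$\mathbb E_u\big|\Phi_\lambda(Z(y))-\mathbb 1_{\{y\ge u\}}\big|\le Ce^{\lambda^2}(1+w)^{-2}.\tag{8}$$
The right-hand side is a function of $y-u$ with integral at most $C\varepsilon e^{\lambda^2}$. Young's inequality proves the lemma for $\eta=1$.

Now assume $\mathbf H_3$. Since $\varepsilon\le1$, we have $|D'|\le2L\varepsilon^{\gamma-1}(\varepsilon+|D|)$. So $\log(\varepsilon+|D|)$ is Lipschitz with constant $2L\varepsilon^{\gamma-1}$. By Lemma 3, for every $t$,
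$$e^{-4L\varepsilon^\gamma\|B\|_\infty}\le\frac{\varepsilon+|D(X(t))|}{\varepsilon+|D(x(t))|}\le e^{4L\varepsilon^\gamma\|B\|_\infty}.$$
Integrating the numerator and denominator over $[0,T]$ gives
$$\Big|\log\frac{T/\sigma+|\theta|}{T/\sigma+|\bar\theta|}\Big|\le4L\varepsilon^\gamma\|B\|_\infty .$$
All points $t$ between $\theta$ and $\bar\theta$ have the same sign and satisfy $|t|\ge w$. Hence, by (6),
$$\begin{aligned}|\Phi_\lambda(\xi+\theta)-\Phi_\lambda(\xi+\bar\theta)|&\le4L\varepsilon^\gamma\|B\|_\infty\sup_{|t|\ge w}(T/\sigma+|t|)\,|K_\lambda(\xi+t)|\\&\le CL\varepsilon^\gamma e^{\lambda^2}\|B\|_\infty(1+|\xi|)^3(1+w)^{-2}.\end{aligned}$$
Take expectations and apply (7) with $t=\bar\theta$. Since $G$ decreases rapidly,
$$|E_\lambda(y,u)|\le C(1+\lambda w)^{-2}+CL\varepsilon^\gamma e^{\lambda^2}(1+w)^{-2}.$$
Young's inequality completes the proof. □

**Proof of Lemma 5.**
The case $a+b\ge1$ is immediate. Otherwise write $\lambda=\lambda_h$ and note that $\varepsilon/h\le\lambda\le e^{\lambda^2}$. For any real $v$,
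$$Y_h=G_h(\cdot-v)+(G_h)'\star\big[\Phi_\lambda(Z(\cdot))-\mathbb 1_{[v,\infty)}\big].\tag{9}$$

First take $v=\psi$. The formula for $\mathbb EY_h$ follows from Fubini's theorem. By (8) and Young's inequality,
$$\big\|\,\mathbb E|Y_h|\,\big\|\le\big(\|G\|_1+Ch^{-1}\varepsilon e^{\lambda^2}\big)\|f\|\le Ce^{2\lambda^2}\|f\|.$$

Next take $v=\widehat\psi$. By (4), for $y\ne\widehat\psi$ the residual $Z(y)$ has the sign of $y-\widehat\psi$, and $|Z(y)|\ge c_0|y-\widehat\psi|/\varepsilon$. By (6), the bracket in (9) has $\mathbb L^1$ norm at most $C\varepsilon e^{\lambda^2}$. Thus
$$\|Y_h\|\le\|G\|h^{-1/2}+C\|G'\|h^{-3/2}\varepsilon e^{\lambda^2}\le Ce^{2\lambda^2}h^{-1/2}.\qquad\square$$

**Proof of Theorem 2.**
Put $\bar Y_h^i=Y_h^i-\mathbb EY_h$ and $\zeta_h=n^{-1}\sum_i\bar Y_h^i$. By (5) and Lemma 5,
$$\widehat f_h-f=(\mathrm{Id}+\mathcal A_h)^{-1}(f_h-f+\zeta_h).\tag{10}$$
The inverse has norm at most $2$. The variable $\zeta_h$ is centered, and $\mathbb E\|\zeta_h\|^2\le\Gamma_h^2/(nh)$. □

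**Proof of Theorem 3.**
Let $v_h=\Gamma_h^4/(nh)$ and $U_h=n^{-2}\sum_{i\ne j}\langle\bar Y_h^i,\bar Y_h^j\rangle$. Lemma 5 gives $\|\zeta_h\|^2\le4v_h+U_h$. Centering one variable at a time, and using Lemma 5 again,
$$\mathbb E\langle\bar Y_h^1,\bar Y_h^2\rangle^2\le\mathbb E\langle Y_h^1,Y_h^2\rangle^2\le\frac{\Gamma_h^2}h\,\mathbb E\langle|Y_h^1|,|Y_h^2|\rangle\le\frac{\Gamma_h^4\|f\|^2}h .$$
The terms of $U_h$ indexed by different unordered pairs are uncorrelated, so $\mathbb EU_h^2\le2v_h\|f\|^2/n$. Since $(U_h-v_h)_+\le U_h^2/(4v_h)$, the variable $\Xi=\max_{h\in\mathbb H}(\|\zeta_h\|^2-5v_h)_+$ satisfies
$$\mathbb E\Xi\le\mathrm{Card}(\mathbb H)\frac{\|f\|^2}{2n}\le C\|f\|^2\frac{\log(2n)}n .$$
By (10), for all $h\in\mathbb H$,
$$\|\widehat f_h-f\|^2\le8\|f_h-f\|^2+40v_h+8\Xi.\tag{11}$$
By Plancherel's identity and the monotonicity of $G^*$, the bias $\|f_h-f\|$ is nondecreasing in $h$. Also $v_h$ is decreasing. Hence (11) gives $A(h)\le32\|f_h-f\|^2+32\Xi$. Finally,
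$$\|\widehat f_{\widehat h}-\widehat f_h\|^2\le A(h\vee\widehat h)+V(h\wedge\widehat h)\le2\big(A(h)+V(h)\big).$$
Combine this with (11) and take expectations. □

**Proof of Corollary 1.**
All moments of $G$ of positive integer order vanish. The usual bias bound [18, Proposition 1.5] gives $\|f_h-f\|\le Ch^\delta$ on $\mathcal N(\delta,R)$. In particular $\|f\|\le\|G\|+C$. Every admissible $h\in[\kappa/n,\kappa]$ has a point of $\mathbb H$ in $[h,2h]$. For such $h$, Theorem 3 bounds the risk by
$$C\Big(h^{2\delta}+\frac{e^{8\lambda_h^2}}{nh}+n^{-2\delta/(2\delta+1)}\Big).$$
For (i) take $h=\kappa(\varepsilon\vee n^{-1/(2\delta+1)})$, and for (ii) take $h=\kappa n^{-1/(2\delta+1)}$. In both cases $\lambda_h=1$.

For (iii) we may assume $a+b<1$. Put $N=n\varepsilon^{2\delta+1}$. If $N$ is below a fixed constant, (i) suffices. For larger $N$, let
$$s=\frac1{16}\wedge\frac\gamma{4q},\qquad h=\frac{\kappa\varepsilon}{\sqrt{s\log N}} .$$
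Then $h\in[\kappa/n,\kappa]$ and $\lambda_h^2=s\log N$. If $L=0$, every bandwidth is admissible. If $n\le\varepsilon^{-q}$, then $\varepsilon\le N^{-1/q}$, so $\eta\lambda_he^{\lambda_h^2}\le LN^{2s-\gamma/q}\le e$ for large $N$. Thus $h$ is admissible in either case, and
$$\frac{e^{8\lambda_h^2}}{nh}\le C\varepsilon^{2\delta}N^{-1/2}\sqrt{\log N}\le Ch^{2\delta}\le Cr_{n,\varepsilon}.\qquad\square$$

**Proof of Theorem 4.**
We use Assouad's lemma [18, Chapter 2] in the following form. Suppose that the densities $f_\vartheta=f_0+\sum_{i\le d}\vartheta_ig_i$, $\vartheta\in\{0,1\}^d$, lie in $\mathcal N(\delta,R)$ and that the $g_i$ have disjoint supports. If changing one coordinate of $\vartheta$ changes the law of the sample by at most $3/4$ in total variation, then $\mathcal R(n,\varepsilon)\ge\frac1{16}\sum_i\|g_i\|^2$. Our perturbations have many vanishing moments, in the spirit of the moment matching method of [19].

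*Step 1: the alternatives.* For an integer $m\ge1$, consider the Korkin–Zolotarev function
$$s_m(\cos t)=\operatorname{sign}\sin((m+1)t),\qquad0<t<\pi,$$
extended by zero outside $(-1,1)$. It is orthogonal to every polynomial $P$ of degree less than $m$. Indeed, $P(\cos t)\sin t$ is a combination of $\sin t,\dots,\sin mt$, while the square wave contains only frequencies divisible by $m+1$.

Convolve $s_m$ with a fixed smooth probability density rescaled to $[-\frac1{8m},\frac1{8m}]$. The result $\varphi_m$ has the same vanishing moments and is supported in $(-2,2)$. It equals $s_m$ at distance more than $1/(8m)$ from the $m+2$ jumps. Hence
$$\|\varphi_m\|_\infty\le1,\qquad\|\varphi_m\|\ge1,\qquad\|\varphi_m^{(j)}\|_\infty\le C(j)\,m^j .$$

Let $J$ be as in $\mathbf H_4$, or $J=[0,1]$ for part (i). For $\ell\le\ell_0:=1\wedge(|J|/2)$, choose $d\ge c/\ell$ disjoint intervals $I_i=(v_i-\ell,v_i+\ell)$ in $J$. Put $\phi_i(u)=\varphi_m(2(u-v_i)/\ell)$ and $h=\ell/m$. Let $f_0\in\mathcal N(\delta,R/2)$ be smooth, compactly supported and positive on $J$; a wide dilation of a bump density will do. Define
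$$f_\vartheta=f_0+c_*h^\delta\sum_{i\le d}\vartheta_i\phi_i .$$
The function $g=\sum_i\vartheta_i\phi_i$ satisfies $\|g^{(j)}\|\le Ch^{-j}$ for $j\le l+1$. Therefore
$$\|g^{(l)}(\cdot+t)-g^{(l)}\|\le Ch^{-l}\big(1\wedge(|t|/h)\big)\le Ch^{-\delta}|t|^{\delta-l}.\tag{12}$$
For all small enough $c_*$, independently of $m$ and $\ell$, each $f_\vartheta$ is thus a density in $\mathcal N(\delta,R)$ with $f_\vartheta\ge f_0/2$. Whenever the total variation condition holds, Assouad's lemma gives
$$\mathcal R(n,\varepsilon)\ge c\,c_*^2h^{2\delta}.\tag{13}$$

For (i), take $m=1$ and $\ell=\ell_0n^{-1/(2\delta+1)}$. The $\chi^2$ divergence between neighbouring densities is at most $Cc_*^2/n$. The paths are obtained from the effects by a Markov kernel, so the condition holds for small $c_*$. This proves (i).

*Step 2: an analytic approximation of the model.* Assume $a+b<1$ and $\mathbf H_4$. By Lemma 3 and (3), there is a constant $R_0$ such that, for every effect $u\in J$, the solution satisfies $\|X\|_\nu<R_0$ on the event $\{\varepsilon\|B\|_\nu\le1\}$. By Markov's inequality, the complement of this event has probability at most $C\varepsilon^{q+1}$.

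Fix one interval $I=I_i$, with centre $v$, and let $X$ solve (3) with effect $v$. Let $\tau$ be the first time $t$ at which the $C^\nu[0,t]$ norm of $X$ reaches $R_0$, with $\tau=T$ if there is none. This norm is continuous in $t$, because $X$ is Hölder of some order larger than $\nu$. Put $\bar X=X(\cdot\wedge\tau)$, so that $\|\bar X\|_\nu\le R_0$. Fix an integer $p\ge2q+3$ and define
$$g_u=\frac{S(\bar X,u)-S(\bar X,v)}\varepsilon,\qquad\pi_u=\frac1\varepsilon\sum_{j=1}^p\frac{(u-v)^j}{j!}\,\partial_u^jS(\bar X,v).$$
Extend $Q$ by complex linearity. By Lemma 2, $\mathbf H_4$ and Taylor's formula, there is a deterministic $C_0\ge1$, independent of $v$, such that
$$\|Q\pi_u\|\le\frac{C_0|u-v|}\varepsilon\quad(u\in\mathbb C,\ |u-v|\le1),\qquad\|Q(g_u-\pi_u)\|\le\frac{C_0\ell^{p+1}}\varepsilon\quad(u\in I).\tag{14}$$
From now on let
$$m\le1/\varepsilon,\qquad\rho=\varepsilon\sqrt m/C_0,\qquad\ell=e^{-5}\rho,$$
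so that $\ell\le\rho\le\sqrt\varepsilon$. Put $\Lambda_u=\Lambda(\pi_u)$. For $u\in I$, let $\widetilde P_u$ be the law of $X$ under $\Lambda_u\cdot\mathbb P$. We claim that
$$\mathrm{TV}(P_u,\widetilde P_u)\le C\varepsilon^{q+1},\qquad u\in I.\tag{15}$$

Under $\Lambda(g_u)\cdot\mathbb P$, the process $\widetilde B=B-\int_0^\cdot g_u\,dt$ is a wfBm. On $[0,\tau]$, the process $X$ solves (3) with effect $u$ and noise $\widetilde B$. On the event $\{\varepsilon\|\widetilde B\|_\nu\le1\}$, pathwise uniqueness forces $\tau=T$. So the law of $X$ under $\Lambda(g_u)\cdot\mathbb P$ is within $C\varepsilon^{q+1}$ of $P_u$.

By (14), the Kullback–Leibler divergence between $\Lambda(g_u)\cdot\mathbb P$ and $\Lambda_u\cdot\mathbb P$ is at most $\frac12C_0^2\ell^{2p+2}\varepsilon^{-2}\le C\varepsilon^{2q+2}$. Pinsker's inequality now gives (15).

*Step 3: use of the vanishing moments.* The map $u\mapsto\Lambda_u$ is the exponential of a random polynomial, hence entire. Let $s$ be real and $|u-v|\le\rho$. By (14), $\|Q\pi_u\|^2\le m$. So $|\Lambda_u|^s$ is at most $e^{(s^2+|s|)m/2}$ times the stochastic exponential of $s\int\operatorname{Re}(Q\pi_u)\,dW$, and
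$$\mathbb E|\Lambda_u|^s\le e^{(s^2+|s|)m/2}.\tag{16}$$

By Cauchy's formula and (16) with $s=4$, the $j$th Taylor coefficient of $\Lambda_u$ at $v$ has $\mathbb L^4(\mathbb P)$ norm at most $e^{5m/2}\rho^{-j}$. The terms with $j<m$ integrate to zero against $\phi_i$. Hence
$$\Big\|\int_I\Lambda_u\phi_i(u)\,du\Big\|_{\mathbb L^4(\mathbb P)}\le2\ell e^{5m/2}\sum_{j\ge m}e^{-5j}\le4\ell e^{-5m/2}.$$
Jensen's inequality gives $(\int_I\Lambda_udu)^{-1}\le(2\ell)^{-2}\int_I\Lambda_u^{-1}du$. By (16) with $s=-2$, this variable has $\mathbb L^2(\mathbb P)$ norm at most $e^{3m/2}/(2\ell)$. The Cauchy–Schwarz inequality yields
$$\mathbb E\,\frac{\big(\int_I\Lambda_u\phi_i(u)\,du\big)^2}{\int_I\Lambda_u\,du}\le8\ell e^{-2m}.\tag{17}$$

Make this construction on every $I_i$, and put $\widetilde P_u=P_u$ elsewhere. Each mixture $\widetilde P_\vartheta=\int\widetilde P_uf_\vartheta(u)du$ dominates $c\int_{I_i}\widetilde P_udu$. By the conditional Cauchy–Schwarz inequality, the left side of (17) can only decrease when $\Lambda_u$ is replaced by $\mathbb E(\Lambda_u\mid X)$, which is the density of $\widetilde P_u$ with respect to $P_v$. Hence neighbours $\vartheta,\vartheta'$ satisfy
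$$\chi^2(\widetilde P_{\vartheta'},\widetilde P_\vartheta)\le Cc_*^2h^{2\delta}\ell e^{-2m}.$$

*Step 4: proof of (ii).* Let $N=n\varepsilon^{2\delta+1}$ and $m=\lceil\log(e+N)\rceil$. Since $n\le\varepsilon^{-q}$, there is a constant $\varepsilon_0>0$ such that $m\le1/\varepsilon$ and $\ell\le\ell_0$ for $\varepsilon\le\varepsilon_0$. We have $h=e^{-5}\varepsilon/(C_0\sqrt m)$, and so
$$n\,\chi^2(\widetilde P_{\vartheta'},\widetilde P_\vartheta)\le Cc_*^2N\sqrt m\,e^{-2m}\le Cc_*^2 .$$
For small $c_*$, the $n$-fold products are within $1/2$ in total variation. By (15), returning to the true model adds at most $Cn\varepsilon^{q+1}\le C\varepsilon$. This is at most $1/4$ after decreasing $\varepsilon_0$. Now (13) and part (i) give $\mathcal R(n,\varepsilon)\ge cr_{n,\varepsilon}$.

If $\varepsilon>\varepsilon_0$, then $n\le\varepsilon_0^{-q}$ and $r_{n,\varepsilon}\le2$, so part (i) suffices.

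*Step 5: proof of (iii).* Condition $\mathbf H_4$ holds for this drift. By (ii) with $q=4\delta+2$, we may assume $n>\varepsilon^{-4\delta-2}$. Then $N\ge\sqrt n$ and $\log(e+N)\ge c\log(en)$.

Observing $X$ is equivalent to observing $X(t)-\int_0^tS_0(X(s))ds=-M\psi t+\varepsilon B(t)$. Apply Lemma 2 with constant $g$. The likelihood then depends on the data only through a statistic distributed as $\psi+s\xi'$, where $\xi'$ is standard normal and independent of $\psi$, and $s=\varepsilon/(M\|Q1\|)$.

Let $f_0\in\mathcal N(\delta,R/2)$ be a normalized wide dilation of $G^2$, with $f_0^*$ supported in $[-1,1]$. For $h\le1/2$ put $g=f_0\cos(\cdot/h)$ and $f_1=f_0+c_*h^\delta g$. Then $\int g=0$, $\|g\|^2=\|f_0\|^2/2$, and (12) holds. So $f_1\in\mathcal N(\delta,R)$ for small $c_*$.

Let $F$ be the convolution of $g$ with the density of $s\xi'$. Its Fourier transform is supported in $\{1/(2h)\le|\omega|\le2/h\}$. Since $s$ is bounded,
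$$\|F\|_1\le C\big(\|F^*\|+\|(F^*)'\|\big)\le C(1+s^2/h)e^{-s^2/(8h^2)}\le Ce^{-s^2/(16h^2)} .$$
Take $h=c\varepsilon/\sqrt{\log(en)}$ with $c$ small. The two laws of the sample are then within $nc_*h^\delta\|F\|_1\le1/2$ in total variation. Assouad's lemma with $d=1$ gives $\mathcal R(n,\varepsilon)\ge c(\varepsilon^2/\log(en))^\delta$. Together with part (i), this proves (iii). □
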